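# Boosting for Manipulation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who faces strategic agents often has to learn from data which feature manipulations are available to them. Lechner and Urner measure success in this task by a distance between manipulation graphs that takes a supremum over a hypothesis class, and they give a sufficient condition for learnability. We ask whether a rough estimate in this distance can be boosted to an accurate one. We show that it can: if $m$ examples suffice for distance $1/10$, then $(1/\epsilon)^{2^{O(m)}\log(1/\epsilon)}$ examples suffice for a surrogate loss at distance $\epsilon$. Thus a single number decides learnability. Unlike in classification, the doubly exponential cost is unavoidable: some graph classes need $(1/\epsilon)^{2^{\Omega(\sqrt m)}}$ examples, for a hypothesis class of VC-dimension one. Finally, we show that this cost disappears when the marginal distribution of the agents is known. Then $\tilde O(m^4/\epsilon)$ examples suffice, and some otherwise unlearnable classes become learnable.

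## 1 Introduction

Suppose a lender wants to know, for each scoring rule it might publish, which applicants would game that rule. It can audit a few applicants and find out which changes to their records are within their reach. From these audits it has to build one model of manipulation. Since the rule will be chosen afterwards, the model should be accurate for every candidate rule.

Lechner and Urner (2022) formalized this task as learning a *manipulation graph* in the *$\mathcal H$-$P_{\mathcal X}$-distance*. Two graphs are close if, for every hypothesis in $\mathcal H$, they mostly agree on who manipulates. They showed that a class of graphs is learnable if an associated graph loss class has finite VC-dimension.

In this work we ask whether learning to a fixed constant distance implies learning to every distance, and at what price. For classification, boosting answers the analogous question: a weak learner that uses $m$ examples yields error $\epsilon$ from $\tilde O(m/\epsilon)$ examples. Boosting reweights the points on which the current predictor errs. In the $\mathcal H$-$P_{\mathcal X}$-distance there is no single such set, because the supremum over hypotheses stands outside the expectation. Every hypothesis has its own errors, and the worst hypothesis is selected after the sample is drawn.

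We find that boosting is nevertheless possible, but that it is doubly exponentially expensive. The expense comes from not knowing the distribution of the agents.

### 1.1 Related work

The model of strategic classification is due to Hardt et al. (2016), and manipulation graphs to Zhang and Conitzer (2021). The closest work to ours is that of Lechner and Urner (2022). If their graph loss class has VC-dimension $d$, uniform convergence gives sample complexity $O((d+\log(1/\delta))/\epsilon^2)$. Later studies of unknown graphs consider other feedback. Lechner, Urner and Ben-David (2023) use unlabeled data from earlier rounds. Cohen et al. (2024) treat finite classes of bounded-degree graphs through a pointwise loss on neighborhoods. We know of no earlier necessary and sufficient condition for learnability in the $\mathcal H$-$P_{\mathcal X}$-distance.

The equivalence of weak and strong learning goes back to Schapire (1990) and Freund (1995). David, Moran and Yehudayoff (2016) treat arbitrary label sets through sample compression. Raman, Subedi and Tewari (2023) characterize learnability with finitely many outputs. Multi-group learning also takes a supremum over error rates, but for one binary predictor (see Ardeshir et al. 2026). Our problem has infinitely many outputs, and we put no bound on their complexity.

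Asilis et al. (2025) proved that, for every bounded pointwise loss, knowing the marginal does not change realizable learnability and improves the expected error by at most a constant factor. We show that both conclusions fail for the $\mathcal H$-$P_{\mathcal X}$-distance.

Our proofs borrow several ideas. Conditioning until an entropy stabilizes is the pinning method (Montanari 2008; Raghavendra and Tan 2012; Brandão and Harrow 2013). Our use of random intersections resembles dependent random choice (Fox and Sudakov 2011). We pass through lists as Brukhim et al. (2022) do, and compare real with simulated labels as Dwork et al. (2021) do. Labels that reveal the target appear in Daniely and Shalev-Shwartz (2014). For known marginals we use posterior sampling and projection onto the class (see Asilis et al. 2025), and a duality argument in the style of the dense model theorem (Reingold et al. 2008).

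### 1.2 Overview of contributions

**Weak learning implies strong learning.** A class of graphs is learnable if and only if it is learnable to distance $1/10$. Every learnable class has sample complexity at most quasi-polynomial in $1/\epsilon$ (Theorem 1).

**The cost of boosting.** A doubly exponential loss is necessary, and learnable classes can need arbitrarily large powers of $1/\epsilon$ (Theorem 2). This bound applies to all learners, not only to black-box reductions.

**Known marginals.** If the marginal is known, boosting has polynomial cost and a nearly linear dependence on $1/\epsilon$ (Theorem 3). This knowledge can also decide whether a class is learnable at all (Theorem 4).

Appendix A lists the standard tools we use, and Appendix B contains the proofs.

## 2 Setup

### 2.1 Manipulation graphs and surrogate losses

The domain $\mathcal X$ is countable, which avoids questions of measurability. Fix any hypothesis class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A manipulation graph $G$ is a directed graph on $\mathcal X$, and $B_G(x)$ is the set of out-neighbors of $x$. The *strategic component loss* records whether $x$ manipulates in response to $h$:

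$$\ell_G(h,x)=\mathbb 1\big[h(x)=0\text{ and }h(x')=1\text{ for some }x'\in B_G(x)\big].$$

**Definition 1.** A *surrogate* is a function $\sigma:\mathcal H\times\mathcal X\to[0,1]$. For a distribution $P$ on $\mathcal X$, let

$$d_P(\sigma,\sigma')=\sup_{h\in\mathcal H}\mathbb E_{x\sim P}|\sigma(h,x)-\sigma'(h,x)|.$$

We identify $G$ with the surrogate $\ell_G$. On graphs, $d_P$ is then the $\mathcal H$-$P_{\mathcal X}$-distance. For a tuple $T$ of points, $d_T$ refers to the empirical distribution of $T$. For fixed $\sigma$, Jensen's inequality gives

$$d_P(G,\sigma)\le \mathbb E_{T\sim P^t}\,d_T(G,\sigma).\tag{1}$$

A surrogate does the job for which an approximate graph is wanted. The strategic loss is $\max\{\mathbb 1[h(x)\ne y],\ell_G(h,x)\}$. Replacing $\ell_G$ by $\sigma$ changes its expectation by at most $d_P(G,\sigma)$, for every $h\in\mathcal H$. If $\mathcal H$ is the class of singletons, every surrogate can also be rounded to a graph, at most doubling the distance.

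### 2.2 Learners

Fix a class $\mathcal G$ of graphs. A *learner* receives examples $(x_i,B_G(x_i))$, where $G\in\mathcal G$ and the $x_i$ are i.i.d. from $P$. It returns a surrogate. An *informed learner* also receives $P$.

**Definition 2.** Let $n(\epsilon)$ be the least positive sample size with which some learner achieves $\mathbb E\,d_P(G,\sigma)\le\epsilon$ for all $G\in\mathcal G$ and all $P$. Let $n^*(\epsilon)$ be the same quantity for informed learners. The class is *learnable* if $n(\epsilon)<\infty$ for all $\epsilon>0$. The *weak sample complexities* are

$$m=n(1/10),\qquad m^*=n^*(1/10)\le m.$$

By Markov's inequality, this notion of learnability agrees with the usual $(\epsilon,\delta)$ version. We may use randomized learners freely, since averaging the output over the internal randomness does not increase the expected distance.

## 3 Weak Learning Implies Strong Learning

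### 3.1 Warm up: one hypothesis at a time

Ordinary boosting handles any hypothesis that is fixed in advance.

**Lemma 1.** *Let $m<\infty$ and $\epsilon\le1/10$. For each $h\in\mathcal H$ there is a rule that uses $n_1(\epsilon)=O(m\log^2(m/\epsilon)/\epsilon)$ examples and returns $g:\mathcal X\to\{0,1\}$ with $\mathbb E\,P[g(x)\ne\ell_G(h,x)]\le\epsilon$, for all $G\in\mathcal G$ and all $P$.*

This does not control $d_P$. Each $h$ is predicted well on most samples, but every sample might fail for some $h$.

### 3.2 All hypotheses at once

**Theorem 1.** *If $m<\infty$, then for all $\epsilon\le1/10$,*

$$n(\epsilon)\le(1/\epsilon)^{2^{O(m)}\log(1/\epsilon)}.$$

*The implied constant is absolute. In particular, $\mathcal G$ is learnable if and only if $m<\infty$.*

The proof has two stages. In the first, the learner produces a finite list of surrogates, and each point receives a *hint* that selects one of them. The hint may depend on $G$ and $P$, but not on $h$.

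To construct hints we must describe the points of a test sample on which the worst hypothesis errs. The following de Finetti type lemma says that any subset of a sample behaves like a random fractional subset of the population. We write $\lambda^D(F)$ for the integral of $F$ against the $D$-fold product of $\lambda$.

**Lemma 2.** *Let $y_1,\dots,y_t$ be i.i.d. from a distribution $\rho$ on a countable set $Y$. Let $U\in\{0,1\}^t$ be jointly distributed with them, and let $\hat\lambda$ be the empirical distribution of the pairs $(y_i,U_i)$. For $u:Y\to[0,1]$, let $\lambda_u$ be the law of $(y,U)$ with $y\sim\rho$ and $U\sim\mathrm{Bernoulli}(u(y))$.*

*For each $D$ there is a random function $u$, jointly distributed with the data and taking countably many values, such that every $F:(Y\times\{0,1\})^D\to[-1,1]$ satisfies*

$$\mathbb E\,|\hat\lambda^D(F)-\lambda_u^D(F)|=O(Dt^{-1/8}).$$

We train the weak learner near a point $x$, inside intersections of random fractional error sets that contain $x$. These are arranged so that training and test points remain exchangeable, even when all test points lie in one further error set.

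**Lemma 3 (hints).** *Let $m<\infty$ and $\epsilon\le1/10$. There is $t_0=(1/\epsilon)^{2^{O(m)}\log(1/\epsilon)}$ such that the following holds for every $t\ge t_0$. There is a rule that maps $t$ examples $S$ to binary surrogates $f_1,\dots,f_K$, with $\ln K\le4t^m$. For all $G\in\mathcal G$ and all $P$, there is a hint function $\varphi_{G,P}(S,x)\in[K]$ with*

$$\mathbb E_{S,T\sim P^t}\,d_T(G,f_\varphi)\le\epsilon,\qquad\text{where } f_\varphi(h,x)=f_{\varphi_{G,P}(S,x)}(h,x).$$

The second stage replaces hints by guesses. If guesses and true hints often gave different answers for some $h$, then Lemma 1 would tell them apart. That would reduce the entropy of the hint, which can happen only a bounded number of times.

**Lemma 4 (removing hints).** *Suppose $m<\infty$ and a list of size $K\ge2$ has the guarantee of Lemma 3 for some $t\ge n_1(\epsilon)/\epsilon$. Then $n(8\epsilon)=O(t^2\ln^2K/\epsilon^4)$.*

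Theorem 1 follows by applying Lemmas 3 and 4 with $\epsilon/8$ in place of $\epsilon$.

## 4 The Cost of Boosting

**Theorem 2.** *For every integer $k\ge1$ there is a graph class on a countable domain such that, with $\mathcal H$ the class of singletons, $m=O(k^2)$ and*

$$n(\epsilon)>\tfrac12\,(8\epsilon)^{-2^k}\qquad\text{for all }\epsilon\le2^{-31}.$$

Thus, at a fixed small accuracy, the largest sample complexity among classes of weak sample complexity at most $m$ lies between

$$2^{2^{\Omega(\sqrt m)}}\quad\text{and}\quad 2^{2^{O(m)}}.$$

The classes in Theorem 2 are learnable by Theorem 1. For $k\ge2$ their rate is slower than uniform convergence would give. Hence the sufficient condition of Lechner and Urner is not necessary.

We now describe the construction. A *matching system* is a finite ordered set $\Theta$ of *secrets*, together with partial matchings $M_1,\dots,M_N$ on $\Theta$, each covering a fraction $p$ of $\Theta$. Given countably many systems, let $\mathcal X$ contain the following points, separately for each system:

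- *agents* $(\omega,(e_R)_{R\subseteq[N]})$, where $\omega\in[N]$ is the agent's *index* and each $e_R\in M_\omega\cup\{\bot\}$;
- a *target* $y_R$ for each $R\subseteq[N]$;
- a *name* for each vector $\boldsymbol\theta=(\theta_R)_{R\subseteq[N]}$ of secrets.

The class $\mathcal G$ has one graph $G_{\boldsymbol\theta}$ for each such vector. This graph has one *valid* agent of each index $\omega$ in its system. The entry $e_R$ of that agent is the pair of $M_\omega$ containing $\theta_R$, provided that $\omega\notin R$ and such a pair exists. Otherwise $e_R=\bot$.

A valid agent has an edge to $y_R$ exactly when $e_R\ne\bot$ and $\theta_R$ is the smaller element of $e_R$. It has no other edges. All other points of $\mathcal X$ are *invalid* and have a single edge, to the name of $\boldsymbol\theta$.

A sample whose indices form the set $R$ says nothing about $\theta_R$. This gives a lower bound.

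**Lemma 5.** *Let $\mathcal H$ be the class of singletons. For each of the systems, every learner with $n$ examples has worst-case expected distance at least $\frac p2(1-n/N)$.*

A weak learner can still exist. It ranks the secrets using only the indices it has seen, and bets on the higher-ranked element of each pair. In the appendix we build matchings for which $O(k)$ rounds of ranking suffice, although $N=p^{-2^k}$.

## 5 Learning with a Known Marginal

**Theorem 3.** *If $m^*<\infty$, then for all $\epsilon\le1/10$,*

$$n^*(\epsilon)=O\!\left(\frac{(m^*)^4\log^2(m^*/\epsilon)}{\epsilon}\right).$$

*The bound is achieved by an informed learner that returns a graph from $\mathcal G$.*

For the classes of Theorem 2, knowing the marginal therefore reduces the sample complexity from $\frac12(8\epsilon)^{-2^k}$ or more to $\tilde O(k^8/\epsilon)$. The gap can also be infinite.

**Theorem 4.** *There is a graph class such that, with $\mathcal H$ the class of singletons, $m^*\le200$ and $n(\epsilon)=\infty$ for every $\epsilon<1/2$.*

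The constant surrogate $1/2$ always has distance $1/2$. For this class, an uninformed learner has no better worst-case guarantee at any sample size.

## 6 Conclusion

We showed that learnability in the $\mathcal H$-$P_{\mathcal X}$-distance is decided at a single constant accuracy. Improving that accuracy has polynomial cost if the marginal is known, and doubly exponential worst-case cost otherwise. These are statements about sample complexity; our learners are not computationally efficient.

Three questions remain open. Can the factor $\log(1/\epsilon)$ in the exponent of Theorem 1 be removed? Is the correct top exponent $m$ or $\sqrt m$? And does Theorem 1 hold for general $\mathcal H$ if learners must return graphs rather than surrogates, as it does for singletons?

## References

- Ardeshir, N., Deng, S., Hsu, D., and Liu, J. 2026. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922.
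- Asilis, J., Devic, S., Dughmi, S., Sharan, V., and Teng, S.-H. 2025. Proper learnability and the role of unlabeled data. arXiv:2502.10359.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. 1989. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- Brandão, F., and Harrow, A. 2013. Quantum de Finetti theorems under local measurements with applications. *STOC*.
- Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. 2022. A characterization of multiclass learnability. *FOCS*.
- Cohen, L., Mansour, Y., Moran, S., and Shao, H. 2024. Learnability gaps of strategic classification. *COLT*.
- Daniely, A., and Shalev-Shwartz, S. 2014. Optimal learners for multiclass problems. *COLT*.
- David, O., Moran, S., and Yehudayoff, A. 2016. Supervised learning through the lens of compression. *NeurIPS*.
- Dwork, C., Kim, M., Reingold, O., Rothblum, G., and Yona, G. 2021. Outcome indistinguishability. *STOC*.
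- Fox, J., and Sudakov, B. 2011. Dependent random choice. *Random Structures & Algorithms*.
- Freund, Y. 1995. Boosting a weak learning algorithm by majority. *Information and Computation*.
- Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. 2016. Strategic classification. *ITCS*.
- Lechner, T., and Urner, R. 2022. Learning losses for strategic classification. *AAAI*. arXiv:2203.13421.
- Lechner, T., Urner, R., and Ben-David, S. 2023. Strategic classification with unknown user manipulations. *ICML*.
- Montanari, A. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*.
- Raghavendra, P., and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Raman, V., Subedi, U., and Tewari, A. 2023. A characterization of multioutput learnability. arXiv:2301.02729.
- Reingold, O., Trevisan, L., Tulsiani, M., and Vadhan, S. 2008. Dense subsets of pseudorandom sets. *FOCS*.
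- Schapire, R. 1990. The strength of weak learnability. *Machine Learning*.
- Sion, M. 1958. On general minimax theorems. *Pacific J. Math.*
- Zhang, H., and Conitzer, V. 2021. Incentive-aware PAC learning. *AAAI*.

## A Standard Tools

**Minimax (Sion 1958).** Let $\{R_w\}$ be uniformly bounded, convex, lower semicontinuous functions on a compact convex set. If every finite convex combination of them is at most $c$ somewhere, then some point has $R_w\le c$ for all $w$.

Learners of a fixed sample size form a compact convex set in the product topology. The expected distance for each pair $(G,P)$ is convex and lower semicontinuous on this set. So it suffices to construct a good learner for each finitely supported prior on pairs $(G,P)$.

**Nets (Blumer et al. 1989).** Suppose a family of sets has at most $\Pi$ traces on any $2\mu$ points, and $\mu\ge8/\eta$. An i.i.d. sample of size $\mu$ misses some member of probability greater than $\eta$ with probability at most $2\Pi\,2^{-\eta\mu/2}$.

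**Pinsker's inequality.** We have $\|p'-p\|_1\le\sqrt{2\,\mathrm{KL}(p'\|p)}$. In particular, if $p$ and $p'$ are the conditional laws of $\omega$ given $\mathcal F$ and $\mathcal F'\supseteq\mathcal F$, then $\mathbb E\|p'-p\|_1\le\sqrt{2I(\omega;\mathcal F'\mid\mathcal F)}$. Entropies are in nats.

## B Proofs

Throughout, $\mathcal A$ is a deterministic weak learner. Points passed to it come with their neighborhoods.

### Proof of Lemma 1

Rounding $\mathcal A(\cdot)(h,\cdot)$ gives a binary predictor with expected error at most $1/5$. So for every distribution on a sample of size $n$, some $m$-tuple from the sample yields a predictor with error at most $1/5$. By boosting (Freund 1995), a majority of $O(\log n)$ such predictors is correct on the whole sample. Return such a majority.

It is determined by $k=O(m\log n)$ sample positions. A union bound over these positions shows that its error exceeds $\epsilon/2$ with probability at most $n^k(1-\epsilon/2)^{n-k}$. This is at most $\epsilon/2$ at the stated sample size. ∎

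### Proof of Lemma 2

We may assume $t\ge(2D)^8$, as otherwise the bound is trivial. After a random permutation, the pairs $Z_i=(y_i,U_i)$ are exchangeable.

The entropies $H_j=H(U_t\mid y_t,Z_{\le j})$ are nonincreasing and lie in $[0,1]$. So some $j\le2D\sqrt t$ has $H_j-H_{j+2D}\le t^{-1/2}$. Define

$$u(y)=\mathbb P[U_t=1\mid y_t=y,\ Z_{\le j}],$$

with an arbitrary value if the condition has probability zero.

Let $Z'=(y',U')$ be the block of the next $2D$ pairs. By the chain rule,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z'\mid Z_{\le j})\,\|\,\lambda_u^{2D}\big)=I(y';Z_{\le j})+2DH_j-H(U'\mid y',Z_{\le j}).$$

The last entropy is at least $2DH_{j+2D}$, by the chain rule and exchangeability. Also $I(y_{>j};Z_{\le j})\le j$, because $y_{>j}$ is independent of $y_{\le j}$. The sequence $y_{>j}$ contains at least $t/(4D)$ independent blocks, each with the same mutual information as $y'$. Hence $I(y';Z_{\le j})\le4Dj/t$.

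The expected divergence is therefore at most $10D^2t^{-1/2}$. By Pinsker's inequality, the expected $\ell_1$-distance between the two laws is $O(Dt^{-1/4})$.

Put $\bar F=F-\lambda_u^D(F)$. Then $\hat\lambda^D(\bar F)^2$ is an average, over index sequences in $[t]^{2D}$, of a product of two values of $\bar F$. All but an $O(D^2t^{-1/2})$ fraction of the sequences have distinct indices greater than $j$. For these the product has expectation $O(Dt^{-1/4})$, since its mean under $\lambda_u^{2D}$ is zero. Taking square roots finishes the proof. ∎

### Proof of Lemma 3

Put $\eta=\epsilon/40$. Write $S=(s_1,\dots,s_t)$ and $T=(x_1,\dots,x_t)$. For $\iota\in[t]^m$, let $S_\iota$ be the corresponding subsample.

**Step 1: the list.** The distributions on $[t]^m$ have a $1/20$-net in $\ell_1$ of size at most $41^{t^m}$. For each member of the net, take the corresponding average of the surrogates $\mathcal A(S_\iota)$ and round it to $\{0,1\}$. This is the list.

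Fix $G$ and $P$. A *mixing rule* $\psi$ assigns to each $(S,x)$ a distribution on $[t]^m$. Put

$$e_\psi(h,x)=\mathbb E_{\iota\sim\psi(S,x)}\,|\mathcal A(S_\iota)(h,x)-\ell_G(h,x)|.$$

We will find $\psi$ with

$$\mathbb E\,\sup_h\frac1t\sum_k\big(e_\psi(h,x_k)-\tfrac25\big)_+\le2\eta.\tag{2}$$

Let the hint be the net point nearest to $\psi(S,x)$. If $f_\varphi$ errs at $(h,x)$, then $e_\psi(h,x)\ge\frac12-\frac1{20}=\frac25+\frac1{20}$. So (2) gives $\mathbb E\,d_T(G,f_\varphi)\le40\eta=\epsilon$.

The sum in (2) is the maximum of $\sum_kU_k(e_\psi(h,x_k)-\frac25)$ over $U\in\{0,1\}^t$. By minimax over mixing rules, we may fix a randomized strategy that chooses $(h,U)$ from $(S,T)$, and let $\psi$ depend on that strategy. Put $V_k=\eta+(1-\eta)U_k$. Since $|V_k-U_k|\le\eta$, it suffices to achieve

$$\mathbb E\,\frac1t\sum_kV_k\big(e_\psi(h,x_k)-\tfrac25\big)\le\eta.\tag{3}$$

**Step 2: exchangeable tuples.** Draw $\iota\in[2m]^m$ uniformly. Rename its distinct entries $1,2,\dots$ in order of appearance, and call the result $\pi\in[m]^m$. For $v\in\mathcal X^{2m}$, let

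$$b(v)=\mathbb E_\pi\,d_{(v_{m+1},\dots,v_{2m})}\big(G,\mathcal A(v_\pi)\big).$$

We claim that

$$\mathbb E\,b(v)\le\tfrac15\quad\text{whenever $v$ is exchangeable.}\tag{4}$$

For fixed $v$, the weak guarantee for the empirical distribution of $v$ gives $\mathbb E_\iota\,d_v(G,\mathcal A(v_\iota))\le\frac1{10}$. Restricting the evaluation to $m$ positions outside $\iota$ at most doubles the distance. For each $\iota$, a permutation takes $\iota$ to $\pi$ and these positions to $m+1,\dots,2m$. Exchangeability now gives (4).

**Step 3: pins.** Apply Lemma 2 to $y_k=(s_k,x_k)$, with $D=2m$, and call the resulting function $u^\circ$. Put

$$u(x)=\eta+(1-\eta)\,\mathbb E_{s\sim P}\,u^\circ(s,x)\in[\eta,1].$$

Let $\nu$ be the law of $u$. Set $\bar u=\mathbb E_\nu u$, $a=\mathbb E_P\bar u$ and $\bar P=\bar uP/a$.

Consider an auxiliary experiment. Draw $x_0\sim\bar P$. Given $x_0$, draw independent functions $u_j$, called *pins*, each with density $u_j(x_0)/\bar u(x_0)$ relative to $\nu$. For a finite set $A$ of pins, define

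$$L_A=\mathbb E_{x\sim\bar P}\prod_{j\in A}\frac{u_j(x)}{\bar u(x)},\qquad w_A(x)=\frac1{L_A}\prod_{j\in A}\frac{u_j(x)}{\bar u(x)},\qquad Q_A=w_A\bar P.$$

The pins in $A$ have joint density $L_A$ relative to $\nu^A$. Therefore $\mathbb E\,w_A(x)=1$ for every fixed $x$.

Let $\Gamma_r$ be the mutual information between one pin and $r$ others. It is nondecreasing in $r$. It is at most the mutual information between a pin and $x_0$, which is at most $\ln(1/\eta)$ because the density above is at most $1/\eta$. With $M=\binom{2m}{m}$, some $r\le50M\ln(1/\eta)$ therefore satisfies

$$\Gamma_{r+M}-\Gamma_r\le\tfrac1{50}.\tag{5}$$

We use $r$ *common* pins, and one further pin for each $m$-subset of $[2m]$. Let $*$ be the pin of the subset $\{m+1,\dots,2m\}$. Let $A_0$ consist of all pins except $*$, and let $\kappa$ denote their values. For $i\in[2m]$, let $A_i\subseteq A_0$ consist of the common pins and the pins other than $*$ whose subset contains $i$.

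**Step 4: the mixing rule.** Given $(S,x)$, proceed as follows.

1. Choose $i$ uniformly from $\{m+1,\dots,2m\}$.
2. Draw $\kappa$ from its law reweighted by $w_{A_i}(x)$.
3. Independently for each $j\le m$, choose a position $k$ of $S$ with probability proportional to $\bar u(s_k)w_{A_j}(s_k)$.
4. Arrange these $m$ positions according to a random pattern $\pi$ from Step 2.

To analyze the rule, fix $\kappa$ and a distribution $\lambda$ on triples $(s,x,U)$. Write $V=\eta+(1-\eta)U$ and $\alpha_i=\mathbb E_\lambda[Vw_{A_i}(x)]$. For $j\le m$, let $\lambda_j$ be the law of $s$ reweighted by $\bar u(s)w_{A_j}(s)$. For $i>m$, let $\lambda_i$ be the law of $x$ after reweighting by $Vw_{A_i}(x)$. Let $\beta$ be the mean of $b$ under $\lambda_1\times\dots\times\lambda_{2m}$. Define

$$\Psi(\lambda)=\mathbb E_\kappa\Big[\alpha_0\big(\beta-\tfrac25\big)+\frac1m\sum_{i>m}|\alpha_i-\alpha_0|\Big].$$

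Take $\lambda=\hat\lambda$, the empirical distribution of the triples $(s_k,x_k,U_k)$. The average inside (3) equals

$$\mathbb E_\kappa\,\frac1m\sum_{i>m}\alpha_i\Big(\mathbb E_{v\sim\lambda_1\times\dots\times\lambda_{2m},\ \pi}\,|\mathcal A(v_\pi)(h,v_i)-\ell_G(h,v_i)|-\tfrac25\Big).$$

Replacing $\alpha_i$ by $\alpha_0$ costs at most $|\alpha_i-\alpha_0|$. The average over $i$ of the inner expectations is at most $\beta$, whatever $h$ is. So the left side of (3) is at most $\mathbb E\,\Psi(\hat\lambda)$.

**Step 5: the population value.** We show that $\mathbb E\,\Psi(\lambda_{u^\circ})\le0$. Here $u\sim\nu$ is independent of $\kappa$. Regard $u$ as the value of the pin $*$. Direct substitution gives

$$\alpha_i=a\,\frac{L_{A_i\cup\{*\}}}{L_{A_i}},\qquad\lambda_j=Q_{A_j}\ \ (j\le m),\qquad\lambda_i=Q_{A_i\cup\{*\}}\ \ (i>m).$$

Thus $\alpha_i/a$ is the conditional density of the pin $*$ given the pins in $A_i$, in the auxiliary experiment. In particular, weighting by $\alpha_0/a$ restores the joint law of all pins.

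Under that law, the points $v_i$ are conditionally independent given the pins. Each $v_i$ is drawn from $Q_A$, where $A$ consists of the common pins and *all* pins whose subset contains $i$. A permutation of $[2m]$ only permutes the pins, which are exchangeable. Hence $v$ is exchangeable, and (4) gives

$$\mathbb E\big[\alpha_0(\beta-\tfrac25)\big]\le-a/5.$$

By Pinsker's inequality and (5),

$$\mathbb E|\alpha_i-\alpha_0|\le a\sqrt{2(\Gamma_{|A_0|}-\Gamma_{|A_i|})}\le a/5.$$

Adding the two bounds proves the claim.

**Step 6: comparison.** All weights $\bar uw_{A_j}$ and $Vw_{A_i}$ lie in $[1/\Delta,\Delta]$, where $\Delta=\eta^{-2(r+M)}$. For fixed $\kappa$, each $\alpha_i$ is the integral of a function bounded by $\Delta$. Also $\beta=\lambda^{2m}(bW)/\lambda^{2m}(W)$. Here $W\in[\Delta^{-2m},\Delta^{2m}]$ is the product of the $2m$ weights, and $b$ is evaluated at $(s_1,\dots,s_m,x_{m+1},\dots,x_{2m})$.

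Apply Lemma 2 to each of these integrals and average over $\kappa$. This gives

$$\mathbb E\,|\Psi(\hat\lambda)-\Psi(\lambda_{u^\circ})|\le(2\Delta^{4m+1}+3\Delta)\cdot O(mt^{-1/8}).$$

The right side is at most $\eta$ once $t\ge t_0=O(m\Delta^{4m+1}/\eta)^8$. This proves (3). Since $r+M=O(4^m\log(1/\eta))$, the threshold $t_0$ has the stated form. ∎

### Proof of Lemma 4

Fix a finitely supported prior. Draw $(G,P)$ from it, and draw $S$. A *hinted example* is a triple $(x,B_G(x),\omega)$ with $x\sim P$ and $\omega=\varphi_{G,P}(S,x)$. We first allow the learner to train on hinted examples.

Let $\mathcal F_j$ consist of the examples $S$ and $j$ hinted examples. For a fresh hinted example put $H_j=H(\omega\mid x,\mathcal F_j)$. These entropies are nonincreasing and lie in $[0,\ln K]$. So some $j\le t\lceil2\ln K/\epsilon^2\rceil$ satisfies

$$H_j-H_{j+t}\le\epsilon^2/2.\tag{6}$$

Let $p(\cdot\mid x)$ be the conditional law of $\omega$ given $x$ and $\mathcal F_j$, defined arbitrarily on null events. Set $\sigma(h,x)=\sum_kp(k\mid x)f_k(h,x)$. We claim that

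$$\mathbb E\,d_T(G,\sigma)\le7\epsilon\quad\text{for a fresh }T\sim P^t.\tag{7}$$

Let $\omega_i$ be the hints of the points $x_i$ of $T$. Draw $\tilde\omega_i\sim p(\cdot\mid x_i)$ independently, and put

$$D=\max_h\frac1t\big|\{i:f_{\omega_i}(h,x_i)\ne f_{\tilde\omega_i}(h,x_i)\}\big|.$$

Jensen's inequality and the hint guarantee give $\mathbb E\,d_T(G,\sigma)\le\epsilon+\mathbb ED$.

**A guessing game.** Present each pair $\omega_i,\tilde\omega_i$ in an independent uniformly random order. Choose a maximizer $h^*$ in the definition of $D$ as a function of $S$, the points $x_i$ and the presented pairs. Draw a sequence $J$ of $n_1(\epsilon)$ independent uniform indices from $[t]$. Run the rule of Lemma 1 for $h^*$ on the examples indexed by $J$. The resulting predictor $g$ has expected error at most $\epsilon$ on $T$.

For each $i\notin J$ whose two hints give different values at $(h^*,x_i)$, guess that the true hint is the one that agrees with $g(x_i)$. A correct guess scores $1$, a wrong guess scores $-1$, and every other index scores $0$.

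At least $tD-n_1(\epsilon)$ guesses are made. A guess is wrong only if $g(x_i)$ or $f_{\omega_i}(h^*,x_i)$ is wrong. So the expected average score is at least $\mathbb ED-5\epsilon$.

For an upper bound, fix $i$. Condition on $\mathcal F_j$, on $x_i$, on $J$, and on all data belonging to the other $t-1$ indices. If $i\in J$, the score is zero. Otherwise the guess is a fixed function of the presented pair. Averaging over its order gives a score $\chi(\omega_i,\tilde\omega_i)$, where $\chi$ is antisymmetric and $|\chi|\le1$.

Under this conditioning, $\tilde\omega_i$ has law $p=p(\cdot\mid x_i)$. Independently, $\omega_i$ has law $p'$, its conditional law given $x_i$, $\mathcal F_j$ and the other $t-1$ hinted examples. The mean of $\chi$ under $p\times p$ is zero. So the expected score is at most $\mathbb E\|p'-p\|_1$, which is at most $\epsilon$ by (6). Hence $\mathbb ED\le6\epsilon$, and (7) follows.

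**Training without hints.** The learner tries all $K^j$ hint sequences for its $j$ training examples, and obtains at most $K^j$ candidate surrogates. It estimates $\mathbb E_Td_T(G,\cdot)$ for each candidate from $O((1+j\ln K)/\epsilon^2)$ fresh samples $T$. Each value $d_T$ is determined by the observed neighborhoods.

By Hoeffding's inequality, the expected largest estimation error is at most $\epsilon/2$. By (7) and (1), the candidate with the smallest estimate has expected distance at most $8\epsilon$. The total number of examples is $O(t^2\ln^2K/\epsilon^4)$, independently of the prior. Minimax completes the proof. ∎

### Proof of Lemma 5

Draw the secrets independently and uniformly, and let $P$ be uniform on the $N$ valid agents. The sampled indices are independent of the secrets. Condition on these indices, let $R$ be the set they form, and condition on all secrets other than $\theta_R$. This fixes the sample, and hence the output. The secret $\theta_R$ remains uniform.

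Take $\omega\notin R$ and a pair $\{\theta,\theta'\}\in M_\omega$. The valid agent of index $\omega$ is the same point for $\theta_R=\theta$ and for $\theta_R=\theta'$. It has an edge to $y_R$ in exactly one of the two cases. So its two errors for the singleton hypothesis $\{y_R\}$ sum to one.

Averaged over $\theta_R$, the error at index $\omega$ is therefore at least $p/2$. There are at least $N-n$ such indices. ∎

### Proof of Theorem 2

Set

$$L=k+15,\qquad a=12L,\qquad\mu=2^{11}a,\qquad s_j=2^{L+1-j}\quad(1\le j\le L+1).$$

A set of size at most $2\mu$ has at most $(2^{12}e)^a\le2^{14a}$ subsets of size at most $a$.

For each integer $z\ge28$ we construct a system with $p=2^{-z}$ and $N=p^{-2^k}$. The lower bound then follows from Lemma 5. Indeed, choose $z$ with $4\epsilon<p\le8\epsilon$. With $n\le N/2$ examples, the worst-case expected distance is at least $p/4>\epsilon$. It remains to construct the systems so that $m\le(L+1)\mu=O(k^2)$.

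**Step 1: the matchings.** Put $d_j=2^jLz$. A secret is a bit string divided into $L+1$ groups,

$$(b_0,b_1\mid c_1,b_2\mid\dots\mid c_{L-1},b_L\mid c_L,\xi).$$

The block $b_0$ has $z$ bits. For $j\ge1$, the blocks $b_j$ and $c_j$ have $d_j$ bits each. Finally, $\xi$ is one bit. The *$j$-prefix* consists of the first $j$ groups. It has at most $3d_j$ bits, and the $1$-prefix has at most $3Lz$ bits.

Let $\tau$ swap $b_j$ with $c_j$ for all $j\ge1$ and flip $\xi$. For each $\omega\in[N]$, choose an independent random permutation $\Pi_\omega$ of $\Theta$ as follows. It acts on group $j$ by a uniformly random permutation, chosen independently for each $j$ and each value of the $(j-1)$-prefix. Thus $\Pi_\omega$ also permutes the $j$-prefixes, for each $j$.

Put $\theta^\omega=\Pi_\omega^{-1}\tau\Pi_\omega\theta$. Let $M_\omega$ pair $\theta$ with $\theta^\omega$ whenever the block $b_0$ of $\Pi_\omega\theta$ is zero. This is a matching that covers a fraction $p$ of the secrets.

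For $j\ge2$, the $(j-1)$-prefix of $\theta^\omega$ depends only on the $j$-prefix of $\theta$. So for a $j$-prefix $\theta$ and a set $\Lambda$ of $(j-1)$-prefixes, we can define

$$E_j(\theta,\Lambda)=\{\omega:\text{the $(j-1)$-prefix of }\theta^\omega\text{ lies in }\Lambda\}.$$

For a $1$-prefix $\theta$, let $E_1(\theta,\Lambda)$ be the set of $\omega$ for which the block $b_0$ of $\Pi_\omega\theta$ is zero. In this case $\Lambda$ plays no role.

**Step 2: a sparsity property.** We claim that the permutations can be fixed so that the following holds for every $j\le L+1$.

> (S) Let $W\subseteq[N]$ have size at most $2\mu$. If $j\ge2$, let $|\Lambda|<s_{j-1}$. Then fewer than $s_j$ of the $j$-prefixes $\theta$ satisfy $|E_j(\theta,\Lambda)\cap W|\ge a$.

A violation is witnessed by $W$, $\Lambda$, a choice of $s_j$ distinct prefixes, and an $a$-subset of $W$ for each prefix. There are at most $N^{2\mu}$ nonempty sets $W$, and $\log_2N^{2\mu}=2^Laz/8$.

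We use the fact that a uniform permutation sends $r$ specified elements into a set of density $q$ with probability at most $q^r$. For $j=1$, the binary logarithm of the union bound is therefore at most

$$2^Laz/8+2^L(3Lz+14a-az)\le-2^Laz/8.$$

Now let $j\ge2$ and $d=d_{j-1}$. Condition on the action of all permutations on the first $j-1$ groups. The event $\omega\in E_j(\theta,\Lambda)$ forces the block $c_{j-1}$ of $\Pi_\omega\theta$ to equal the block $b_{j-1}$ of $\Pi_\omega\lambda$ for some $\lambda\in\Lambda$. This confines group $j$ of $\Pi_\omega\theta$ to a fixed set of density at most $2^{L-d}$. So a witness has probability at most $2^{(L-d)as_j}$.

There are at most $2^{6ds_j}$ nonempty sets $\Lambda$, and at most $2^{6ds_j}$ choices of prefixes. The binary logarithm of the union bound is at most

$$2^Laz/8+s_j\big(12d+a(14+L-d)\big)\le2^Laz/8-s_jad/4\le-2^Laz/8.$$

Here we used $14+L\le d/2$, $a\ge48$ and $s_jd=2^LLz$. The $L+1$ failure probabilities sum to less than one, which proves the claim.

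**Step 3: the weak learner.** Take $L+1$ batches of $\mu$ examples. If any example points to a name, return the graph with that name. Otherwise all examples are valid agents, and they identify the system.

Let $W_j$ be the set of indices of the valid agents in batch $j$. Define successively

$$\Lambda_j=\{j\text{-prefixes }\theta:\ |E_j(\theta,\Lambda_{j-1})\cap W_j|\ge a\}.$$

For the analysis, we use the same definitions when invalid points occur. By (S), $|\Lambda_j|<s_j$. In particular $\Lambda_{L+1}=\emptyset$. The *rank* of a secret is the least $j$ for which its $j$-prefix is not in $\Lambda_j$.

The learner copies the edges of the sampled agents. It gives any other agent of the system an edge to $y_R$ exactly when $e_R\ne\bot$ and the smaller element of $e_R$ has strictly higher rank than the larger one. It adds no other edges.

Fix $R$. Let $j$ be the rank of $\theta_R$, and let $\theta$ be its $j$-prefix. Suppose the learner errs about $y_R$ on the valid agent of index $\omega$. Then $\omega\notin W_j$, and $M_\omega$ matches $\theta_R$ to a secret of rank at least $j$. Hence $\omega\in E_j(\theta,\Lambda_{j-1})$. Since $\theta\notin\Lambda_j$, all these errors lie in

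$$E_j(\theta,\Lambda_{j-1})\setminus F,\qquad\text{where }F=E_j(\theta,\Lambda_{j-1})\cap W_j\text{ and }|F|<a.$$

Batch $j$ misses this set.

Condition on the batches before $j$, and identify valid agents with their indices. Consider the family of all sets $E_j(\theta,\Lambda_{j-1})\setminus F$ with $|F|<a$, together with the set of invalid points. By (S), on any $2\mu$ points fewer than $s_j$ of the sets $E_j(\theta,\Lambda_{j-1})$ have a trace of size at least $a$. So the family has at most $s_j2^{14a}+1\le2^{15a}$ traces.

By the net bound, batch $j$ misses a member of probability greater than $1/40$ with probability at most $2\cdot2^{15a-\mu/80}\le2^{-10a}$. Summed over $j$, this is at most $1/20$.

Outside these events, either the learner has seen a name and is exact, or the invalid points have mass at most $1/40$. In the second case, for every target, the valid agents on which it errs also have mass at most $1/40$. It makes no error on valid agents for any other singleton. The expected distance is thus at most $1/20+2/40=1/10$. ∎

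### Proof of Theorem 3

In this proof $m$ stands for $m^*$, the weak learner $\mathcal A$ is informed, and $\eta=1/(100m)$. Fix a pool $x_1,\dots,x_{2n}$ with $n\ge m$. Let $S$ be a uniformly random $n$-subset of the positions $[2n]$.

**Step 1: tests.** Take $G\in\mathcal G$, $v\in[2n]^{2m}$ and $\iota\in[2m]^m$. Run $\mathcal A$ with the empirical distribution of $(x_{v_i})_{i\le2m}$ as its marginal, on the entries selected by $\iota$, with neighborhoods from $G$. Call the output $f$. For $I\subseteq[2m]$ put

$$b^G_{\iota,I}(v)=\sup_h\frac1{2m}\sum_{i\in I}|f(h,x_{v_i})-\ell_G(h,x_{v_i})|.$$

For every $v$ and uniformly random $\iota$, the weak guarantee gives $\mathbb E_\iota\,b^G_{\iota,[2m]}(v)\le1/10$.

A *test of $G$* is a function on $[2n]$ obtained from some $b^G_{\iota,I}$ by fixing all entries of $v$ but one. There are at most $(2n)^{5m}$ tests. Call $S$ *representative for $G$* if the following holds. For every $U\subseteq[2n]$ with $|U|\ge\epsilon n$, some distribution $Q$ on $S$ gives every test the same mean as the uniform distribution on $U$, up to $\eta$.

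**Step 2: most splits are representative.** Suppose some $U$ has no such $Q$. By finite minimax, there is a convex combination $\psi$ of tests and negated tests with $\psi<c-\eta$ throughout $S$, where $c$ is the mean of $\psi$ on $U$. Since $|\psi|\le1$, at least an $\eta/9$ fraction of $U$ has $\psi\ge c-\eta/4$.

By Hoeffding's inequality, some average $\tilde\psi$ of $O(\eta^{-2}\log n)$ signed tests is within $\eta/4$ of $\psi$ at all $2n$ positions. Then $S$ misses the $\lceil\eta\epsilon n/9\rceil$ positions where $\tilde\psi$ is largest, with ties broken in a fixed way.

For a fixed $\tilde\psi$ this has probability at most $2^{-\eta\epsilon n/9}$. There are $\exp(O(m^3\log^2n))$ choices of $\tilde\psi$. So for a suitable $n=O(m^4\log^2(m/\epsilon)/\epsilon)$, the set $S$ is representative for any fixed $G$ with probability at least $1-\epsilon$.

**Step 3: two graphs.** Suppose $S$ is representative for both $G_1$ and $G_2$, and the two graphs have the same neighborhoods on $S$. We claim that, for every $h$, the set $U$ of positions where $\ell_{G_1}(h,\cdot)\ne\ell_{G_2}(h,\cdot)$ has size less than $\epsilon n$.

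Otherwise, let $Q_1$ and $Q_2$ be distributions on $S$ that imitate $U$ for the tests of $G_1$ and $G_2$, respectively. Draw $\iota$ uniformly. Give each $i\in[2m]$ an independent uniform color in $\{1,2\}$, and draw $v_i$ independently from the distribution of that color. Let $J$ be the set of indices not occurring in $\iota$, so $|J|\ge m$. Let $J_1,J_2$ be its color classes.

Since $v$ is independent of $\iota$, we have $\mathbb E\,b^{G_2}_{\iota,J_1}(v)\le1/10$. Now condition on $\iota$ and the colors, and make three changes.

1. Replace the entries in $J_2$, one at a time, by independent uniform elements of $U$. Each replacement changes the expectation by at most $\eta$, by the choice of $Q_2$.
2. Change the superscript to $G_1$. This has no effect, because the training entries and the entries in $J_1$ still lie in $S$.
3. Replace the entries in $J_1$ in the same way, now using the tests of $G_1$ and the choice of $Q_1$.

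The resulting tuple $v^*$ satisfies $\mathbb E\,b^{G_1}_{\iota,J_1}(v^*)\le1/10+2m\eta=0.12$. By symmetry, $\mathbb E\,b^{G_2}_{\iota,J_2}(v^*)\le0.12$ as well.

Both quantities use the same output $f$. Given $\iota$ and $v^*$, the colors on $J$ are still uniform. At every position of $U$, the errors of $f(h,\cdot)$ with respect to $G_1$ and $G_2$ sum to one. So the two expectations sum to at least $\mathbb E|J|/(4m)\ge1/4$. This contradiction proves the claim.

**Step 4: the learner.** Fix $P$ and a finitely supported prior on $\mathcal G$. Draw the true graph $G_1$ from the prior and the pool from $P^{2n}$. The learner sees the examples in $S$ and returns a posterior sample $G_2$.

Each of $G_1$ and $G_2$ separately is independent of the pool and the split. By Step 2, $S$ is representative for both with probability at least $1-2\epsilon$. By Step 3, the other half $T$ of the pool satisfies $\mathbb E\,d_T(G_1,G_2)\le3\epsilon$. Since $T$ is independent of the pair $(G_1,G_2)$, inequality (1) gives $\mathbb E\,d_P(G_1,G_2)\le3\epsilon$.

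Minimax, applied for each $P$, yields an informed learner with worst-case expected distance at most $3\epsilon$. Replace its output by a graph in $\mathcal G$ that is nearest in $d_P$, up to $\epsilon$. By the triangle inequality, the expected distance is then at most $7\epsilon$. Rescaling $\epsilon$ finishes the proof. ∎

### Proof of Theorem 4

For each $z\ge1$, take the system with $\Theta=\mathbb F_2^z$ and one matching for each nonzero $\omega\in\mathbb F_2^z$, which pairs $\theta$ with $\theta+\omega$. Here $p=1$ and $N$ is unbounded. Lemma 5 gives $n(\epsilon)=\infty$ for every $\epsilon<1/2$.

The informed learner returns the true graph if it sees a name. Otherwise it knows the system. For each $R$, it chooses $\hat\theta_R$ to minimize the $P$-mass of the agents of this system with $e_R\ne\bot$ and $\hat\theta_R\notin e_R$. It copies the edges of the sampled agents. It gives any other agent of the system an edge to $y_R$ exactly when $\hat\theta_R$ is the smaller element of $e_R$, and adds no other edges.

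Let $\beta$ be the mass of the invalid points. The true secret achieves objective value at most $\beta$, so $\hat\theta_R$ does too. An error about $y_R$ can occur only on:

- invalid points, which have mass $\beta$;
- valid agents with $e_R\ne\bot$ and $\hat\theta_R\notin e_R$, which have mass at most $\beta$;
- the valid agent of index $\theta_R+\hat\theta_R$, if $\hat\theta_R\ne\theta_R$ and that agent was not sampled.

For all other singletons, errors occur only on invalid points.

With $n$ examples, no name is seen with probability $(1-\beta)^n$. The largest mass of an unsampled point has expectation at most

$$\Big(\sum_xP(x)^2(1-P(x))^n\Big)^{1/2}\le n^{-1/2}.$$

The expected distance is therefore at most $2\beta(1-\beta)^n+n^{-1/2}\le2/n+n^{-1/2}$. For $n=200$ this is less than $1/10$. ∎
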